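# A SIX-ARM THRESHOLD FOR SCALAR SOFTMAX GRADIENT BANDITS FROM UNIFORM LOGITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

From suitably biased logits, no bounded choice of learning rates and baselines gives the softmax gradient bandit square-root regret with three or more arms. The algorithm is normally started from uniform logits, where the question has remained open for rules that know the horizon. This paper answers it for every fixed number of arms $K$, with IID rewards in $[0,1]$, bounded nonnegative steps and bounded baselines. Worst-case regret $\sqrt T$, up to logarithms, is attainable if and only if $K\le6$. For $K\ge7$, every rule loses a polynomial factor, and the lower bound on the regret exponent tends to $4/7$ as $K$ grows. When the learning rates are fixed in advance, the minimax exponent is exactly $\max\{1/2,\,2(K-1)/(3K)\}$. History-dependent steps therefore give a polynomial improvement at five and six arms. They do so by using sampling noise to pull two competing logits back together, an operation that is provably too risky for three.

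## 1 INTRODUCTION

Can the original gradient bandit be tuned to the optimal worst-case regret? Anonymous (2026) posed this question for the class of all bounded, history-dependent learning rates and baselines. On a neighborhood of biased initial logits, that work finds the minimax exponent $1-1/K$. Its lower bound begins with an inferior arm already in the lead. It leaves open the standard initialization, in which all logits are zero.

From that start, a wrong lead has to be created by the algorithm's own noise. A rule that knows the horizon can keep this noise polynomially small. It can also watch a lead develop and try to remove it. Both possibilities change the answer.

**Adaptive threshold.** From uniform logits, the horizon-aware scalar class attains square-root regret up to logarithms exactly when $K\le6$ (Theorems 1 and 2).

**Exact cost of schedules.** For deterministic learning-rate schedules, with any bounded adaptive baseline, the minimax exponent is $\max\{1/2,2(K-1)/(3K)\}$ (Theorem 3). A schedule with at most two step sizes attains it.

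**Related work and the missing uniform-start comparison**

*From biased to uniform logits.* Anonymous (2026) also shows that each fixed anytime rule has exponent above $1/2$ from every start when $K\ge3$. The constants depend on the rule, so this does not cover rules tuned to $T$. Theorem 2 shows that the conclusion fails for such rules when $3\le K\le6$. Baudry et al. (2025) obtain near-square-root regret for two arms. Lattimore (2026b) and Jia & Ouyang (2026) give multi-arm bounds for gap-dependent steps. Lattimore (2026a) discovered that eliminating poor arms amplifies a chance lead between two good arms. His lower bound concerns a diffusion with a constant step and logarithmically many arms. The present results quantify that mechanism in discrete time for each fixed $K$.

*Borrowed tools.* Appendix D.1 adds gap-dependent weights to the subset potential of Jia & Ouyang (2026), in the grouped form of Anonymous (2026). Lemma B.2 follows the latter's strategy of stopping a potential that measures a wrong lead. Stabilization by multiplicative noise is classical (Arnold et al., 1983). It has been studied for stochastic gradient descent by Chen et al. (2023) and Ziyin (2023), and Ramachandran & Sra (2026) note its dependence on dimension. Peres et al. (2012) use powers of a norm as Lyapunov functions for adaptively controlled walks.

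## 2 PRELIMINARIES AND PROBLEM FORMULATION

**Bandit interaction and regret.** There are $K\ge2$ arms with independent IID reward streams in $[0,1]$, means $\mu_i$ and gaps $\Delta_i=\max_j\mu_j-\mu_i$. If $p_t$ is the sampling distribution in round $t$, put $r_t=\sum_i\Delta_ip_{i,t}$. The regret is $R_T=\mathbb E\sum_{t\le T}r_t$.

**The scalar controller class.** Fix $u>0$ and $B\ge1$. The logits start at zero and follow

$$I_t\sim p_t=\operatorname{softmax}(\theta_t),\qquad \theta_{t+1}=\theta_t+\eta_t(Y_t-b_t)(e_{I_t}-p_t),\qquad 0\le\eta_t\le u,\quad |b_t|\le B. \tag{1}$$

Here $Y_t$ is the reward of arm $I_t$. The controls $\eta_t,b_t$ are chosen before $I_t$. They may depend on $K$, $T$, the history and private randomness.

**Two minimax values.** Let $\mathcal M_K(T)$ be the infimum over these rules of the supremum of $R_T$ over instances with a unique best arm. Define $\mathcal M_K^{\rm sch}(T)$ in the same way, but require $(\eta_t)$ to be deterministic. The baseline may still adapt. The standard bandit lower bound gives $\mathcal M^{\rm sch}_K(T)\ge\mathcal M_K(T)\ge c\sqrt T$ (Auer et al., 2002).

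**Conventions.** Write $L=1+\log T$. Constants $c,C$, and those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $K,u,B$ and on exponents fixed in the proofs. The horizon is sufficiently large in terms of these quantities.

Table 1: Minimax exponents for horizon-aware rules.

| Start and class | $K=3,4$ | $K=5$ | $K=6$ | $K\ge7$ |
|---|---|---|---|---|
| Biased, adaptive (Anonymous, 2026) | $1-1/K$ | $4/5$ | $5/6$ | $1-1/K$ |
| Uniform, schedules | $1/2$ | $8/15$ | $5/9$ | $\frac23(1-1/K)$ |
| Uniform, adaptive | $1/2$ | $1/2$ | $1/2$ | in $\left(\frac12,\frac23(1-1/K)\right]$ |

## 3 WHY SEVEN ARMS DEFEAT SCALAR ADAPTIVITY

**Early noise can outgrow recent noise.** A heuristic locates the thresholds. Suppose $g$ arms are tied at the top and the rest are clearly worse. After steps of total size $A$, an early difference between tied logits has been multiplied by about $A^{1-g/K}$. At a constant step, fresh noise grows like $A^{1/2}$. Early noise therefore dominates when $K>2g$. Two tied arms become dangerous at $K=5$, and three at $K=7$. An adaptive rule can repair the first case but not the second.

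**Theorem 1 (Adaptive lower bound; Appendix B).** *Under Section 2, there is an absolute constant $\varepsilon_0>0$ such that, for every fixed $K\ge7$ and all sufficiently large $T$,*

$$\mathcal M_K(T)\ge T^{1/2+\varepsilon_0}.$$

*For $K\ge64$, moreover,*

$$\liminf_{T\to\infty}\frac{\log\mathcal M_K(T)}{\log T}\ge\frac4{6+K/(K-22)}.$$

**Proof idea: a wrong lead forms before the best arm is known.**

*Step 1. Three tied logits must spread.* There is a measure of their spread, homogeneous of degree $\beta<2/3$, that sampling noise increases in expectation at every step size. A rule with regret $R$ must create a spread of about $R^{-1/2}$. The spread then reaches constant size with probability $\pi$ at least about $R^{-\beta/2}$.

*Step 2. Waiting is limited.* While the poor arms are still played often, the rule can spend only about $R/\pi$ rounds on this event. A gap $\delta\approx\sqrt{\pi/R}$ goes undetected.

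*Step 3. The lead persists.* If the best arm is the one left behind, the regret is about $\delta T$. Hence $R\gtrsim\pi\delta T$, which forces an exponent above $1/2$ because $\beta<2/3$. Appendix B also covers leads that form after the poor arms have become rare.

## 4 RECOVERING THE SQUARE-ROOT EXPONENT UP TO SIX ARMS

The rule below mostly uses one small step. At dyadic checkpoints it may try to equalize the two leading logits. All of its updates have the form (1).

**Algorithm 1: Small steps with equalization.**

Set $b_t=-1$ and $\eta=T^{-1/2}L^{-15}$. *Ordinary* rounds use step $\eta$. A *checkpoint* occurs when their number reaches $n\in\{n_0,2n_0,4n_0,\dots\}$, where $n_0=\lceil1/\eta\rceil$. The ordinary rounds since the previous checkpoint form *block $n$*. If $K\in\{5,6\}$ and no equalization has failed, do the following at checkpoint $n$.

1. Take the two arms with the largest logits, and let $X$ denote the absolute difference of their logits.
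2. Continue only if both logits exceed all others by at least $2$, and $X\le\ell_n:=L^3\eta\sqrt n$ held at both ends of block $n$.
3. Use the step $\eta_t=X_t/8$ until $X\le\eta$, which is a *success*. Stop with a *failure* if first $X\ge L^{-5}$ or $\lceil L^2\rceil$ rounds pass.

**Theorem 2 (Square-root regret; Appendix C).** *Under Section 2, for $2\le K\le6$ and sufficiently large $T$, Algorithm 1 satisfies $R_T\le C\sqrt T\,L^{16}$ on every instance.*

**Proof idea: an affordable gamble.** During equalization, $X$ is nearly a nonnegative martingale and typically shrinks geometrically. Ignoring logarithms, failure at checkpoint $n$ has probability about $\sqrt{n/T}$. The attempt is made only when the two means differ by about $n^{-1/2}$ or less. A failure therefore costs about $T/\sqrt n$, and its expected cost is about $\sqrt T$. For $K\le6$, the other logit differences need no repair.

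## 5 THE EXACT COST OF FIXING THE LEARNING RATES

**Theorem 3 (Schedule exponent; Appendix D).** *Under Section 2, fix $K\ge2$ and put $\alpha_K=\max\{1/2,\,2(K-1)/(3K)\}$. For every $\varepsilon>0$ and all sufficiently large $T$,*

$$T^{\alpha_K-\varepsilon}\le\mathcal M_K^{\rm sch}(T)\le C\,T^{\alpha_K}L^{\max\{16,2K\}}.$$

**Proof idea: the schedule creates its own bias.** A schedule with regret $R$ creates a random lead of order $R^{-1/2}$. For $K\ge5$, this lead costs about $R^{-1/2}T^{1-1/K}$. Equating that cost with $R$ gives $\alpha_K$. The matching schedule uses step $1/R$ until just before the lead becomes large. It then raises the step to order $R/T$.

**Corollary 4 (Polynomial gain from adaptivity).** *Under Section 2, the ratio $\mathcal M^{\rm sch}_K(T)/\mathcal M_K(T)$ is $T^{1/30+o(1)}$ for $K=5$ and $T^{1/18+o(1)}$ for $K=6$.*

This follows from Theorems 2 and 3 and the $\sqrt T$ lower bound.

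## 6 DISCUSSION AND CONCLUSION

From the standard initialization and with a known horizon, bounded scalar tuning reaches the optimal exponent for at most six arms. From seven arms on, one must leave this class, for example through the diagonal weights of Anonymous (2026).

**Scope and next questions.** The exact adaptive exponent for $K\ge7$ is not determined here. For large $K$ it lies between $4/7-O(1/K)$ and $2/3$. The constant $\varepsilon_0$ comes from a compactness argument and is not evaluated. Logarithms and the dependence on $K$ are not optimized, and Algorithm 1 is meant to prove attainability rather than to be used in practice.

---

## SUPPLEMENTARY MATERIAL: READING GUIDE

Appendix A contains shared estimates. Appendices B, C and D prove Theorems 1, 2 and 3.

In one-step calculations the time index is dropped, subscripts denote arms, and a prime marks the next state. Write $\mathbb E_t$ for expectation given the history and the current controls. Put $w=\eta(Y-b)$ and $v=\theta'-\theta$. Then $\sum_i\theta_i=0$ and

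$$\mathbb E_tv_i=\eta p_i(r-\Delta_i),\qquad |v_i|\lesssim\eta,\qquad \mathbb E_t|v_i|\lesssim\eta p_i. \tag{2}$$

Freedman's (1975) inequality is used in the following form. Consider a martingale started at zero, with increments bounded by $a$ and total conditional variance at most $V$. With probability at least $1-T^{-4}$, it stays within $C(\sqrt{VL}+aL)$ of zero.

## A INVERSE WEIGHTS AND THEIR ERRORS

Put $y_i=e^{-\theta_i}$ and $Z=\sum_ie^{\theta_i}$. Then $\prod_iy_i=1$, $Z\ge K$ and $y_ip_i=1/Z$.

### A.1 Range of the logits

The following argument is from Lattimore (2026a; 2026b).

**Lemma A.1.** *For every rule and instance, $\max_iy_i$ exceeds $T^{10}$ by time $T+1$ with probability $O(T^{-9})$. From a state with $\max_iy_i\le T^{11}$, it exceeds $T^{20}$ by that time with conditional probability $O(T^{-9})$. Also $\mathbb E\max_{t\le T+1}\|\theta_t\|_\infty\lesssim L$.*

*Proof.* By (2), $\mathbb E_ty_i'\le y_i+Cy_ip_i\le y_i+C$. Apply the maximal inequality to the nonnegative supermartingale $y_{i,t}+C(T+1-t)$. Since the logits sum to zero, $\max_iy_i\le T^{20}$ implies $\|\theta\|_\infty\le20KL$. The deterministic bound $\|\theta_t\|_\infty\lesssim T$ then gives the last claim. □

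### A.2 Regular states

Order the arms so that $0=\Delta_1\le\Delta_2\le\dots\le\Delta_K$, allowing ties. Define

$$A_t=\sum_{s<t}\eta_s,\qquad S_t=\sum_{s<t}\frac{\eta_s}{Z_s},\qquad D_j=y_j-y_1-\Delta_jS,\qquad \varphi(a)=\prod_j(1+\Delta_ja)^{-1/K}.$$

Call a state *regular* if $|D_j|\le\frac12(y_1+\Delta_jS)$ for all $j$. The initial state is regular.

**Lemma A.2.** *Suppose states $1,\dots,t$ are regular. Write $\varphi=\varphi(A_t)$ and $\Lambda_j=1+\Delta_jA_t$. At time $t$,*

$$p_1\asymp1,\qquad 1/Z\asymp\varphi,\qquad y_j\asymp\varphi\Lambda_j,\qquad S\asymp A_t\varphi, \tag{3}$$

$$|D_j'-D_j|\lesssim\eta\varphi\Lambda_j,\qquad \mathbb E_t(D_j'-D_j)^2\lesssim\eta^2\varphi^2\Lambda_j,\qquad |\mathbb E_tD_j'-D_j|\lesssim\eta^2\varphi. \tag{4}$$

*Proof.* Regularity gives $y_j\asymp y_1+\Delta_jS$. Hence $p_1\asymp1$ and $1/Z\asymp y_1$.

The map $a\mapsto a\varphi(a)$ is unbounded, and its derivative lies in $[\varphi(a)/K,\varphi(a)]$. Define $a_s$ by $a_s\varphi(a_s)=S_s$. For $s\le t$,

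$$\prod_j\big(\varphi(a_s)+\Delta_jS_s\big)=1\asymp\prod_j\big(y_{1,s}+\Delta_jS_s\big).$$

The ratios of corresponding factors all lie on the same side of one. The factor $j=1$ therefore gives $y_{1,s}\asymp\varphi(a_s)$. It follows that $\int_{a_s}^{a_{s+1}}\varphi\asymp\eta_s\varphi(a_s)$. Since $\varphi(a)/(1+x)\le\varphi(a+x)\le\varphi(a)$ and $\eta_s\le u$, we get $a_{s+1}-a_s\asymp\eta_s$. Thus $a_t\asymp A_t$, which proves (3).

Expanding the exponentials and using $y_jp_j=y_1p_1$ gives

$$D_j'-D_j=\Big[w\big(y_1\mathbf 1\{I=1\}-y_j\mathbf 1\{I=j\}\big)-\frac{\eta\Delta_j}Z\Big]+O(y_1v_1^2+y_jv_j^2). \tag{5}$$

The bracket has conditional mean zero. Now (4) follows from (2) and (3). □

One update lowers $y_1+\Delta_jS$ by at most a constant factor. To prove that all states are regular, it therefore suffices to show $|D_j|=o(\varphi\Lambda_j)$ up to and including a supposed first irregular state.

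### A.3 Blocks of constant steps

Use the blocks of Algorithm 1 with a general ordinary step $\eta\le1$. Assume $\eta\sqrt n\lesssim1$ for the blocks considered, and that all other rounds have total step $O(1)$. Then $1+A_t\asymp\eta n$ in block $n$. Put $\varphi_n=\varphi(\eta n)$ and $\Lambda_{j,n}=1+\Delta_j\eta n\le2n$.

Stop at the first irregular state. By (4) and Freedman's inequality, with probability at least $1-T^{-2}$, for all $j$ and $n$,

$$\text{every change of }D_j\text{ within block }n\text{ is }O\big(L\eta\sqrt n\,\varphi_n\Lambda_{j,n}^{1/2}\big). \tag{6}$$

The relative effect of block $k$ during block $n\ge k$ is thus $O(L\rho_j(k,n))$, where

$$\rho_j(k,n)=\eta\sqrt k\,\frac{\varphi_k\Lambda_{j,k}^{1/2}}{\varphi_n\Lambda_{j,n}}.$$

We have $\varphi_k/\varphi_n=\prod_{i\ge2}(\Lambda_{i,n}/\Lambda_{i,k})^{1/K}$, and each ratio in this product is at most $\min\{n/k,\Lambda_{i,n}\}$. This yields

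$$\rho_j(k,n)\le\eta\sqrt k\,(n/k)^{1-2/K}\qquad(j\ge2), \tag{7}$$

$$\rho_j(k,n)\le\eta\sqrt k\,(n/k)^{1-3/K}\qquad(j\ge3,\ K\ge4), \tag{8}$$

$$\rho_2(k,n)\le\eta\sqrt k\,\Big(1+\frac1{\Delta_2\eta k}\Big)^{1-2/K}. \tag{9}$$

For (7), bound ratio $j$ by $\Lambda_{j,n}$ and the others by $n/k$. For (8), bound ratios $2$ and $j$ by $\Lambda_{j,n}$. For (9), keep ratio $2$ exact and use $(n/k)\Lambda_{2,k}/\Lambda_{2,n}\le1+1/(\Delta_2\eta k)$.

## B THE SEVEN-ARM BARRIER

Fix $2\le g<K$ and put $m=K-g$. Under $\mathbb P_\delta$, with $0\le\delta\le1/8$, rewards are Bernoulli with means

$$\mu_1=\tfrac12+\delta,\qquad \mu_2=\dots=\mu_g=\tfrac12,\qquad \mu_{g+1}=\dots=\mu_K=\tfrac14.$$

Write $z=\sum_{j>g}p_j$. At a fixed horizon, $\mathbb P_\delta\to\mathbb P_0$ in total variation as $\delta\downarrow0$. A rule with worst-case regret at most $R$ therefore satisfies

$$\mathbb E_{\mathbb P_0}\sum_{t\le T}z_t\le4R. \tag{10}$$

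### B.1 A spreading inequality for every step size

For $x\in\mathbb R^g$, let $\bar x$ be its mean coordinate and $\xi(x)=\max_ix_i-\min_ix_i$. With $\varpi=e^{2\pi\mathrm i/3}$, define

$$f(x)=|x_1+x_2\varpi+x_3\varpi^2|^\beta+\tfrac45\,\xi(x)^\beta\quad(g=3),\qquad f(x)=\|x-\bar x\mathbf 1\|_2^\beta\quad(g=22).$$

In both cases $f\asymp\xi^\beta$, and $f$ is a sum of $\beta$th powers of seminorms that vanish exactly on constant vectors.

**Lemma B.1.** *For $g=3$ and some absolute $\beta\in(0,2/3)$, and for $g=22$ and $\beta=1/3$, there is $c>0$ with the following property. For all $x$, all real $w\neq0$, and all probability vectors $q$ within distance $c$ of uniform,*

$$\sum_iq_i\,f\big(x+w(e_i-q)\big)\ge f(x)+c\,w^2\big(\xi(x)+|w|\big)^{\beta-2}. \tag{11}$$

*Proof.* We first show, for $(g,\beta)=(3,2/3)$ and $(22,1/3)$, that

$$\sum_if(x+we_i)>g\,f(x)\qquad(w\ne0). \tag{12}$$

This is immediate for constant $x$, so assume $x$ is not constant.

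*Step 1. Reduction for three arms.* By translation, scaling, permutation and a sign change, take $x=(1,s,0)$ with $0\le s\le1$, and $w=-h<0$. Put

$$d=1-2s,\qquad E=|1+s\varpi|^2=1-s+s^2\in[\tfrac34,1],\qquad \varrho=h/\sqrt E.$$

Let $\vartheta=-\arg(1+s\varpi)$ and $\gamma=\cos3\vartheta$. Cubing $1+s\varpi$ gives $\gamma=d(2+s-s^2)/(2E^{3/2})$. Hence

$$\gamma_+\le2d_+\sqrt E\le2d_+,\qquad \varrho\gamma_+\le2d_+h\le\tfrac14+2(h-s)_+. \tag{13}$$

The left side of (12) minus the right side is at least $E^{1/3}G+\frac45H$, where

$$G(\varrho,\gamma)=\sum_{k=0}^2|1-\varrho e^{\mathrm i\vartheta}\varpi^k|^{2/3}-3,$$

$$H(s,h)=\max\{s,1-h\}^{2/3}+\big(1+(h-s)_+\big)^{2/3}+(1+h)^{2/3}-3.$$

*Step 2. The case $h\le1/2$.* Here $\varrho^2\le1/3$. Write $(1-\zeta)^{1/3}=1-\sum_{j\ge1}c_j\zeta^j$. The $c_j$ are positive, decreasing and sum to one, with $c_1=1/3$, $c_3=5/81$ and $c_6=154/6561$. The Fourier coefficients of $|1-\varrho e^{\mathrm i\vartheta}|^{2/3}$ satisfy $a_0\ge1+\varrho^2/9$ and

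$$a_n=-\varrho^n\Big(c_n-\sum_jc_jc_{j+n}\varrho^{2j}\Big)\in[-c_n\varrho^n,0]\qquad(n\ge1).$$

Therefore

$$G=3(a_0-1)+6\sum_{n\ge1}a_{3n}\cos3n\vartheta\ge\frac{\varrho^2}3-\frac{10}{27}\varrho^3\gamma_+-\frac{6c_6\varrho^6}{1-\varrho^3}\ge\varrho^2(0.31-0.38\,\varrho\gamma_+).$$

The last bracket is positive and $E^{1/3}\varrho^2\ge h^2$. By (13), $E^{1/3}G\ge0.215h^2-0.19(h-s)_+$.

The function $(1-h)^{2/3}+(1+h)^{2/3}-2$ is a power series in $h^2$ with negative coefficients. It exceeds $-0.06$ at $h=1/2$. Thus $H\ge-h^2/4+(h-s)_+/2$. Adding the two bounds gives $E^{1/3}G+\frac45H\ge0.015h^2>0$.

*Step 3. The case $h\ge1/2$.* For $a\ge0$, scaling gives $a^{1/3}=c'\int_0^\infty\log(1+a/t)\,t^{-2/3}dt$ with a constant $c'>0$. Apply this to the three squared moduli in $G$:

$$G+3=c'\int_0^\infty\log\Big(1+\frac{3(1+\varrho^2)}t+\frac{3(1+\varrho^2+\varrho^4)}{t^2}+\frac{1-2\gamma\varrho^3+\varrho^6}{t^3}\Big)t^{-2/3}dt.$$

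So $G$ is decreasing and concave in $\gamma$. Since $\varrho\ge1/2$, also $G(\varrho,0)\ge G(\frac12,0)>0.087$.

Next, $G(\varrho,1)=|1-\varrho|^{2/3}+2(1+\varrho+\varrho^2)^{1/3}-3$ increases for $\varrho\ge1$. On $[\frac12,1)$ its second derivative is

$$-\tfrac29(1-\varrho)^{-4/3}+\tfrac49(2-\varrho-\varrho^2)(1+\varrho+\varrho^2)^{-5/3}<-0.55+0.22<0.$$

Its values at $\frac12,\frac78,1$ exceed $0.040$, $0.014$, $-0.116$, respectively. Note that $h\le3/4$ implies $\varrho\le7/8$. Consequently

$$E^{1/3}G\ge-0.116\ \text{ always},\qquad E^{1/3}G\ge0.078(1-\gamma_+)\ \text{ if }h\le\tfrac34\text{ or }\gamma\le0. \tag{14}$$

If $s\ge1/2$, then $\gamma\le0$ and $H\ge-0.06$, so (14) suffices.

Let $s\le1/2$. Then $H$ is jointly concave on each side of the line $s+h=1$, and it increases in $h$ for $h\ge1$. Affine lower bounds can therefore be checked at the following vertices.

| $(s,h)$ | $(0,\frac12)$ | $(\frac12,\frac12)$ | $(0,\frac34)$ | $(\frac14,\frac34)$ | $(\frac12,\frac34)$ | $(0,1)$ | $(\frac12,1)$ |
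|---|---|---|---|---|---|---|---|
| $H$ exceeds | $0.250$ | $-0.060$ | $0.301$ | $0.159$ | $0.242$ | $0.174$ | $0.527$ |

For $h\le3/4$ this gives $H\ge-0.06+0.3d$. By (13) and (14), the total is at least $0.078(1-2d)+0.8(-0.06+0.3d)\ge0.03$. For $h\ge3/4$ it gives $H\ge0.159$, and the total is at least $-0.116+0.127>0$. This proves (12) for $g=3$.

*Step 4. Twenty-two arms.* Take $x$ centered with unit norm. The squared centered norms of the vectors $x+we_i$ have mean $M=1+a$ and variance $4a/21$, where $a=21w^2/22$. For $t\ge0$,

$$t^{1/6}\ge\frac t{1+\frac56(t-1)}\ge1+\tfrac16(t-1)-\tfrac56(t-1)^2.$$

Apply this to the squared norms divided by $M$. The average of $f(x+we_i)$ is at least

$$M^{1/6}\Big(1-\frac{10a}{63M^2}\Big)>M^{1/6}\Big(1-\frac a{6M}\Big)\ge M^{1/6}\Big(1-\frac aM\Big)^{1/6}=1.$$

*Step 5. Perturbation.* By homogeneity, take $x$ centered and $\xi(x)+|w|=1$. For small $|w|$, expand the left side of (11) in $w$. When $g=3$, first replace $\xi$ by the difference of two coordinates that attain the maximum and minimum at $x$. This gives a locally smooth minorant of $f$ that equals $f$ at $x$.

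The linear term vanishes for every $q$. At uniform $q$, the quadratic coefficient is positive. For $g=3$ and $\beta=2/3$ it is a positive multiple of $\frac13E^{-2/3}-\frac8{45}$. For $g=22$ it is at least a positive multiple of $\frac16-\frac{10}{63}$. By continuity, (11) holds for $|w|\le w_0$, for some $w_0>0$ and all nearby $(q,\beta)$.

On the compact set $|w|\ge w_0$, inequality (12) has a uniform margin, which persists for nearby $(q,\beta)$. For $g=3$, choose such a $\beta$ below $2/3$. □

### B.2 A wrong lead persists

Let $X=\max_{2\le j\le g}\theta_j-\theta_1$.

**Lemma B.2.** *Fix $\varepsilon>0$, let $T$ be large, and let $0<\delta\le T^{-\varepsilon}$. Suppose that at a stopping time $\tau\le T/2$,*

$$\max_iy_i\le T^{11},\qquad X\ge L^{-3},\qquad T\delta^2\big(\delta^me^{K\theta_1}\big)^{1/(g-1)}\le T^{-\varepsilon}. \tag{15}$$

*Then every rule has conditional expected regret at least $T^{1-\varepsilon}\delta$ under $\mathbb P_\delta$.*

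*Proof.* Let $\Phi=Xe^{-\lambda\theta_1}$ for a small fixed $\lambda>0$. In factors $T^{C\lambda}$ below, $C$ depends only on $K$.

*Step 1. Drift.* Consider a state with $X>0$. Call the maximizing arm $2$, and put $d=p_2-p_1=p_1(e^X-1)\ge p_1X$. Then

$$e^{\lambda\theta_1}(\Phi'-\Phi)\ge(v_2-v_1)-\lambda Xv_1+(v_2-v_1)(e^{-\lambda v_1}-1).$$

By (2), $\mathbb E_t(v_2-v_1)=\eta[dz/4-\delta p_1(1+d)]$ and $\mathbb E_tv_1\le\eta p_1(z/4+\delta)$.

For small $\lambda$, $e^{-\lambda v_1}-1$ equals $-\lambda v_1$ times a number in $[0.9,1.1]$. The last product in the display is therefore:

- at least $0.9\lambda w^2(1-p_1)$ if $I=1$;
- nonnegative if $I=2$;
- at least $-1.1\lambda w^2p_1d$ otherwise.

Every reward law has density at most $2$ relative to that of arm $1$. Also $d(1-p_1-p_2)\le(1-p_1)/4$ and $p_1\le1/2$. The product thus has mean at least $0.35\lambda p_1(1-p_1)\mathbb E_t[w^2\mid I=1]\ge c\lambda\eta^2p_1$. Hence

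$$e^{\lambda\theta_1}(\mathbb E_t\Phi'-\Phi)\ge\eta\big[dz/8-\delta p_1(2+X)\big]+c\lambda\eta^2p_1\ge-\frac C\lambda\,\delta^2p_1(2+X)^2, \tag{16}$$

where the last step minimizes over $\eta$. The drift can be negative only if

$$(e^X-1)z<8\delta(2+X). \tag{17}$$

*Step 2. Negative drift requires small $p_1$.* Stop when $\Phi\le\Phi_\tau/2$, when $\max_iy_i>T^{20}$, or at time $T+1$. Before stopping, $\|\theta\|_\infty\le20KL$. So $\Phi>\Phi_\tau/2$ implies $X\ge T^{-C\lambda}$ and $e^{\lambda(\theta_1-\theta_{1,\tau})}\lesssim L^4$.

If (17) also holds, then $ze^X\le\delta T^{C\lambda}\le1/2$ for small $\lambda$. Hence $p_1e^X=p_2\ge1/(2g)$ and $z/p_1\le\delta T^{C\lambda}$. Since the logits sum to zero,

$$1\le e^{K\theta_1}e^{(g-1)X}(z/p_1)^m.$$

It follows that $p_1\le e^{-X}\le T^{C\lambda}(\delta^me^{K\theta_{1,\tau}})^{1/(g-1)}$. By (15) and (16), every drift before stopping is at least $-T^{-1-\varepsilon+C\lambda}$.

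*Step 3. Survival.* We have $\Phi_\tau\ge T^{-C\lambda}$. For small $\lambda$, the stopped value of $\Phi$ therefore has conditional mean at least $\frac78\Phi_\tau$. That value never exceeds $T^{C\lambda}$. By Lemma A.1, stopping through $\max_iy_i>T^{20}$ has probability $O(T^{-9})$. So the process reaches time $T+1$ with probability at least $T^{-C\lambda}$.

On that event $p_1\le1/2$, and hence $r\ge\delta/2$, for at least $T/2$ rounds. Choose $\lambda$ small in terms of $\varepsilon$. □

### B.3 Spreading under the tied law

Take $(g,\beta)$ from Lemma B.1 and fix $0<\kappa<\beta$. Work under $\mathbb P_0$. Let $x$ be the vector of the first $g$ logits, $\xi=\xi(x)$, and $M_t=\max_{s\le t}\bar x_s\ge0$. For a small constant $\xi_0$, let $\tau$ be the first time at which $\xi\ge\xi_0$, or $\max_iy_i>T^{10}$, or $t=\lfloor T/2\rfloor$.

**Lemma B.3.** *If (10) holds with $R=T^\alpha$ and $0<\alpha<1$, then $\mathbb E\,e^{-\kappa M_\tau}\gtrsim R^{-\beta/2}$.*

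*Proof.* Let $\chi(a)=1-e^{-a}$ for $a\ge0$ and $\chi(a)=a$ for $a<0$. Define

$$\Theta=M-\chi(M-\bar x)\in[M-1,M],\qquad W=f(x)e^{-\kappa\Theta}.$$

*Step 1. $W$ is a submartingale before $\tau$.* Put $P=1-z$, $q=(p_1,\dots,p_g)/P$ and $\omega=w(\mathbf 1\{I\le g\}-P)$. Then

$$x'=x+\omega q+\mathbf 1\{I\le g\}\,w(e_I-q),\qquad \bar x'=\bar x+\omega/g.$$

Direct calculation gives $\mathbb E_t\omega=\eta Pz/4\ge0$ and $\mathbb E_t\omega^2\lesssim\eta^2P$. Whether or not the maximum changes, $\Theta'=M-\chi(M-\bar x')$. So $\Theta'-\Theta=\dot\chi\,\omega/g+O(\omega^2)$, where $\dot\chi\in[0,1]$ is the derivative of $\chi$ at $M-\bar x$.

We have $q=(\mathbf 1+x-\bar x\mathbf 1)/g+O(\xi^2)$. For each seminorm $N$ in $f$, a supporting linear functional at $x$ gives $N(x+\omega q)\ge N(x)(1+a_N\omega/g)$. Here $a_N=1+O(\xi)$ is known before the action. Since $\omega$ is bounded,

$$N(x+\omega q)^\beta e^{-\kappa(\Theta'-\Theta)}\ge N(x)^\beta\big[1+(\beta a_N-\kappa\dot\chi)\,\omega/g-C\omega^2\big].$$

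For small $\xi_0$, the coefficient of $\omega$ is positive. Given $Y$ and the event $I\le g$, the arm $I$ has law $q$, because the tied arms share a reward law. Apply (11) at $x+\omega q$. Since $|w|\ge\eta/2$ with conditional probability at least $1/2$,

$$e^{\kappa\Theta}(\mathbb E_tW'-W)\ge P\eta^2\big[c(\xi+\eta)^{\beta-2}-C\xi^\beta\big]\ge\tfrac c2P\eta^2(\xi+\eta)^{\beta-2}. \tag{18}$$

The last step holds for small $\xi_0$, because $\xi+\eta\le1+u$.

*Step 2. Low regret forces an initial spread.* Put $\sigma=R^{-1/2}$. Let $\tau_0\le\tau$ be the first time at which $\xi\ge\sigma$, or $\|\theta\|_\infty\ge1$, or $t\ge C_0R$. Before $\tau_0$, both $z$ and $P$ are bounded below and $\Theta$ is bounded. By (10), the third condition stops the process with probability at most $1/2$ when $C_0$ is large.

If the first condition stops it, then $W_{\tau_0}\gtrsim\sigma^\beta$. If the second does, then $\sum_{t<\tau_0}\eta_t\gtrsim1$. Cauchy–Schwarz gives $\sum_{t<\tau_0}\eta_t^2\gtrsim\sigma^2$, so

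$$\sum_{t<\tau_0}\eta_t^2(\sigma+\eta_t)^{\beta-2}\ge\frac{\sigma^\beta}4\sum_{t<\tau_0}\min\{1,\eta_t^2/\sigma^2\}\gtrsim\sigma^\beta.$$

One of these two cases has probability at least $1/4$. Using (18) in the second case, we obtain $\mathbb EW_\tau\ge\mathbb EW_{\tau_0}\gtrsim\sigma^\beta$. Finally, $W_\tau\lesssim e^{-\kappa M_\tau}$. □

### B.4 Proof of Theorem 1

Assume $m\ge2(g-1)$, which implies $K<2m$. Suppose that, for arbitrarily large $T$, some rule has worst-case regret at most $R=T^\alpha$, where

$$\frac12<\alpha<\frac4{6+\max\{3\beta,K/m\}}. \tag{19}$$

Choose $\kappa$ close to $\beta$ and $\varepsilon$ small. Put $\zeta=e^{-KM_\tau/m}\le1$ and $\nu=\kappa m/K<1$. Lemma B.3 states that $\mathbb E\zeta^\nu\gtrsim R^{-\beta/2}$ under $\mathbb P_0$.

*Step 1. Find an early wrong lead.* Before $\tau$, the tied logits are within $\xi_0$ of $\bar x$, and the other logits average $-g\bar x/m$. Hence $z_t\gtrsim e^{-KM_t/m}\ge\zeta$. By (10),

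$$\mathbb E[\tau\zeta]\lesssim R. \tag{20}$$

By Jensen's inequality, the event $\tau=\lfloor T/2\rfloor$ contributes $O((R/T)^\nu)$ to $\mathbb E\zeta^\nu$. This is $o(R^{-\beta/2})$, because (19) and $K<2m$ give $(m/K)(1-\alpha)>\alpha/2$. Stopping through $\max_iy_i>T^{10}$ contributes $O(T^{-9})$. So the event $\xi_\tau\ge\xi_0$ contributes at least $cR^{-\beta/2}$.

Since $M_\tau\lesssim L$, the variable $\zeta$ falls in one of $O(L)$ dyadic intervals. There are therefore a number $z_0\le1$ and a tied arm, relabeled as arm $1$, such that

$$\mathcal E=\{\xi_\tau\ge\xi_0,\ \ \theta_{1,\tau}=\min_{i\le g}\theta_{i,\tau},\ \ z_0/2<\zeta\le z_0\}$$

has probability $\pi$ satisfying

$$\pi z_0^\nu\gtrsim R^{-\beta/2}/L. \tag{21}$$

In particular $Rz_0\ge1$, because $\beta/(2\nu)<1$. Put $n=CR/(\pi z_0)$. By (20), the event $\mathcal E'=\mathcal E\cap\{\tau\le n\}$ has probability at least $\pi/2$.

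*Step 2. Make arm 1 the best.* Set $\delta=T^{-\varepsilon}n^{-1/2}$. Under $\mathbb P_0$, the log-likelihood ratio of $\mathbb P_\delta$ has increments $O(\delta)$ with conditional means $O(\delta^2)$. By Freedman's inequality, it stays above $-1$ through time $\min\{n,T\}$, except with probability $T^{-4}$. Hence $\mathbb P_\delta(\mathcal E')\gtrsim\pi$.

*Step 3. Apply persistence.* On $\mathcal E'$, at time $\tau$, we have $X\ge\xi_0$, $\max_iy_i\le T^{11}$ and $e^{K\theta_1}\le(2/z_0)^m$. Also $\delta^2\le T^{-2\varepsilon}z_0/R$, so $2\delta/z_0\le1$. Using $m/(g-1)\ge2$,

$$T\delta^2\big(\delta^me^{K\theta_1}\big)^{1/(g-1)}\le T\delta^2(2\delta/z_0)^2\le4T^{1-4\varepsilon}/R^2\le T^{-\varepsilon}.$$

Lemma B.2 gives $R\gtrsim\pi T^{1-\varepsilon}\delta$. With $s=\max\{3/2,1/(2\nu)\}$, this and (21) yield

$$R^{3/2}\gtrsim T^{1-2\varepsilon}\pi^{3/2}z_0^{1/2}\ge T^{1-2\varepsilon}(\pi z_0^\nu)^s\gtrsim T^{1-2\varepsilon}R^{-\beta s/2}L^{-s}.$$

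As $\kappa\uparrow\beta$, the exponent $\beta s/2$ tends to $\max\{3\beta,K/m\}/4$. For small $\varepsilon$, this contradicts (19).

For $K\ge7$, take $g=3$. The right side of (19) is then at least $4/(6+\max\{3\beta,7/4\})$, an absolute constant above $1/2$. For $K\ge64$, take $g=22$ and $\beta=1/3$. □

## C EQUALIZATION: COMPLETE PROOF OF THEOREM 2

Order the arms as in Appendix A.2. An equalization has total step $O(L^{-3})$, and there are $O(L)$ checkpoints. So Appendix A.3 applies, with $n\le2T$. Let $\mathcal G$ be the event on which:

- estimate (6) holds;
- $\max_iy_i\le T^{10}$ throughout;
- the martingale part of each logit, summed over ordinary rounds, stays within $1/8$ of zero.

Since $\eta\sqrt T=L^{-15}$, we have $\mathbb P(\mathcal G^c)\lesssim T^{-2}$.

*Step 1. What an attempt implies.* Work on $\mathcal G$. Suppose all states so far are regular and an equalization starts at checkpoint $n$. Regularity gives $y_i\le3y_j$ for $i<j$. Since $e^2>3$, the selected pair is $\{1,2\}$. For $j\ge3$, regularity and $y_j\ge e^2y_1$ give

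$$y_j\lesssim\Delta_jS. \tag{22}$$

At both ends of block $n$, $|y_2-y_1|\lesssim\ell_n\varphi_n$. In particular $\Lambda_{2,n}\asymp1$. During the block, $S$ increases by at least $c\eta n\varphi_n$. Thus (6) for $j=2$ gives $\Delta_2\eta n\lesssim\ell_n$, that is,

$$\Delta_2\lesssim L^3/\sqrt n. \tag{23}$$

While it runs, the equalization changes each $D_j$ by $O(L^{-3}y_j)$. After a success,

$$|D_2|\lesssim(\eta+\Delta_2\eta n)\varphi_n. \tag{24}$$

*Step 2. On $\mathcal G$, all states are regular until a failure.* We bound the relative errors $|D_j|/(\varphi_n\Lambda_{j,n})$ in block $n$. An equalization in progress adds only $O(L^{-3})$ to them.

For $K\le4$ there are no equalizations, and (7) gives relative errors $O(L^2\eta\sqrt T)=o(1)$.

Let $K\in\{5,6\}$ and $j\ge3$. By (8), ordinary rounds contribute $O(L^2\eta\sqrt T)$. By (22) and the monotonicity of $S$, all equalizations together contribute $O(L^{-2})$.

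It remains to treat $j=2$. We claim that every block with $\Delta_2\sqrt n\le1$ satisfies

$$|D_2|\lesssim L^2\eta\sqrt n\,\varphi_n,\qquad\text{and hence}\qquad|\theta_1-\theta_2|\le\ell_n, \tag{25}$$

at all of its states. Argue by induction over these blocks. In them $\Lambda_{2,n}\le2$. By (3), there is a constant $C_1\ge2$ such that $\Delta_3\eta n\ge C_1$ puts logits $1$ and $2$ at least $2$ above all others.

- If $\Delta_3\eta n\ge2C_1$, then $n>n_0$. The induction hypothesis shows that an equalization took place at checkpoint $n/2$. Now (24) and (6) give (25).
- Otherwise $\Lambda_{3,n}\lesssim1$. So $\varphi_k/\varphi_n\lesssim(n/k)^{1-3/K}\le\sqrt{n/k}$ for all $k\le n$. Sum (6) over the blocks since the last equalization and add (24). If there was none, sum from the start. This gives (25).

The induction hypothesis serves only to trigger the equalization, so the constant in (25) does not grow. The relative error in these blocks is $o(1)$.

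Now let $\Delta_2\sqrt n>1$. Let $k_0$ be the last checkpoint with $\Delta_2\sqrt{k_0}\le1$, or $n_0$ if there is none. By (6) and (23)–(25), the relative error is at most $CL^3\sum_{k_0\le k\le n}\rho_2(k,n)$, where the sum runs over checkpoints. Each such $k$ has $\Delta_2\eta k\ge\eta\sqrt k/2$. Thus (9) gives $\rho_2(k,n)\lesssim(\eta\sqrt k)^{1/3}\lesssim L^{-5}$. The relative error is $O(1/L)$, which completes Step 2.

*Step 3. Probability of failure.* Condition on a history at which an equalization starts with the pair $\{1,2\}$ and (23) holds. Since $n\ge\sqrt T$, we have $\Delta_2\le L^{-5}$. Throughout the attempt, $p_1\gtrsim1$ and $X'=X(1+U)$ with $|U|\le1/2$.

By (2), $|\mathbb E_tU|\lesssim X+\Delta_2\lesssim L^{-5}$. So $X$ is a supermartingale after discounting by $1+CL^{-5}$ per round. It reaches $L^{-5}$ within $\lceil L^2\rceil$ rounds with probability $O(L^5\ell_n)$.

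Because $b=-1$, drawing arm $1$ gives $|U|\ge1/16$. Hence $\mathbb E_tU^2\ge c$ and $\mathbb E_t\sqrt{1+U}\le1-c'$. The attempt runs out of time with probability at most $\eta^{-1/2}(1-c')^{L^2}\le\eta$. The total failure probability is $O(L^8\eta\sqrt n)$.

*Step 4. Regret.* Equalizations occupy $O(L^3)$ rounds. On $\mathcal G$, all logits are $O(L)$, so (2) gives $\sum\eta p_1r\lesssim L$ over ordinary rounds. Before a failure $p_1\gtrsim1$, and these rounds cost $O(L/\eta)$.

At a failure, $\theta_1-\theta_j\ge1$ for all $j\ge3$. The drift of this difference is $\eta[p_j\Delta_j+(p_1-p_j)r]$, which is nonnegative while $\theta_1\ge\theta_j$. On $\mathcal G$, the difference therefore stays at least $1/2$. Hence $p_1+p_2\ge1/K$ from then on, and $\theta_1+\theta_2$ has drift at least $\eta(r/K-\Delta_2)$. The remaining rounds cost $O(L/\eta+\Delta_2T)$.

Combining these bounds with (23) and summing over checkpoints,

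$$R_T\lesssim\frac L\eta+L^3+\sum_nL^8\eta\sqrt n\cdot\frac{L^3T}{\sqrt n}\lesssim\sqrt T\,L^{16}.\qquad\square$$

## D DETERMINISTIC SCHEDULES: PROOF OF THEOREM 3

For $K\le4$, Algorithm 1 is a constant schedule, so Theorem 2 and the $\sqrt T$ lower bound suffice. Let $K\ge5$ and $m=K-2$. Direct calculation gives

$$\alpha_K<\frac{2m}{2m+K},\qquad\alpha_K\le\frac mK. \tag{26}$$

### D.1 The two-step upper bound

Put $R=T^{\alpha_K}$, $\bar\delta=R/T$ and $a_*=(\sqrt R/L^2)^{K/m}$. By (26), $\bar\delta a_*=o(1)$. Use baseline zero. Take step $1/R$ for $\lceil Ra_*\rceil$ rounds and step $c_0\bar\delta$ afterwards, where $c_0$ is a small constant.

*Step 1. The first phase.* Since $1-2/K>1/2$, the sum of the bounds (7) over checkpoints is dominated by $k=n_0$. On the event (6), the relative errors are $O(LR^{-1/2}a_*^{m/K})=O(1/L)$. All states are then regular, and the phase ends with

$$e^{\theta_j-\theta_1}\asymp(1+\Delta_ja_*)^{-1}. \tag{27}$$

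By (2) and Lemma A.1, $\mathbb E\sum p_1r\lesssim RL$ over this phase. Its regret is therefore $O(RL)$.

*Step 2. A weighted subset potential.* If consecutive ordered means all differ by less than $\bar\delta$, the regret is at most $KR$. Otherwise, let $G$ be the set of arms above the first difference of size at least $\bar\delta$, and let $J$ be its complement. For $j\in J$, put $d_j=\min_{i\in G}\mu_i-\mu_j\in[\bar\delta,\Delta_j]$. Write

$$P=\sum_{i\in G}p_i,\qquad r^-=\sum_{j\in J}d_jp_j\ge r-K\bar\delta.$$

Let $\bar\theta$ be the mean logit on $G$. For nonempty $F\subseteq J$, define

$$h_F=\prod_{j\in F}e^{\theta_j-\bar\theta},\qquad c_F=\Big(\frac{4K^2}{\bar\delta}\Big)^{|F|-1}\frac{\prod_{j\in F}d_j}{\min_{j\in F}d_j},\qquad V=\sum_Fc_Fh_F.$$

For any vector $a$ with $\|a\|_\infty\le K$, Taylor expansion gives

$$\mathbb E_te^{a^\top v}\le1+\sum_{i<j}p_ip_j\big[\eta(a_i-a_j)(\mu_i-\mu_j)+C\eta^2(a_i-a_j)^2\big].$$

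Take $a=-|F|/|G|$ on $G$, $a=1$ on $F$, and $a=0$ elsewhere. For small $c_0$, the bracket is at most $-\eta d_j/(2K)$ for a pair $i\in G$, $j\in J$. It is at most $\eta(d_j-d_i+C\eta)\le\eta d_j$ for a pair $i\in F$, $j\in J\setminus F$. It vanishes for all other pairs.

We also have $\sum_{i\in F}p_i\le r^-/\bar\delta$ and $p_j\le Pe^{\theta_j-\bar\theta}$. Therefore

$$\mathbb E_th_F'-h_F\le\eta Pr^-\Big[-\frac{h_F}{2K}+\sum_{j\in J\setminus F}\frac{d_j}{\bar\delta}\,h_{F\cup\{j\}}\Big].$$

The weights satisfy $c_Fd_j/\bar\delta\le c_{F\cup\{j\}}/(4K^2)$, and each set arises as $F\cup\{j\}$ in at most $K$ ways. The singleton terms show that $PV\ge1-P$. Summing over $F$ gives

$$\mathbb E_tV'-V\le-\frac{\eta Pr^-V}{4K}\le-\frac{\eta(1-P)r^-}{4K}. \tag{28}$$

*Step 3. The second phase.* For $i\in G$, $\Delta_ia_*\le K\bar\delta a_*\le1$. So (27) gives $h_{\{j\}}\lesssim\min\{1,1/(d_ja_*)\}$. Since $|F|\le m+1$, the phase begins with $V\lesssim(\bar\delta a_*)^{-m}$ on the event (6). By (28), the same quantity bounds the conditional expectation of $\sum\eta(1-P)r^-$, up to a constant.

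The sum of the logits in $G$ has drift at least $\eta Pr^-$. Lemma A.1 gives $\mathbb E\sum\eta Pr^-\lesssim L$. Using $T^{K-1}=R^{3K/2}$,

$$R_T\lesssim RL+\bar\delta T+\frac{L+(\bar\delta a_*)^{-m}}{\bar\delta}\lesssim RL+L^{2K}\Big(\frac TR\Big)^{K-1}R^{-K/2}\lesssim RL^{2K}.$$

### D.2 The lower bound for every schedule

Suppose that, for arbitrarily large $T$, some schedule has worst-case regret at most $R=T^\alpha$, with $1/2<\alpha<\alpha_K$. Use the laws of Appendix B with $g=2$. Define the deterministic quantities

$$\psi_t=(1+A_t)^{-m/K},\qquad\sigma_t^2=\sum_{s<t}\eta_s^2\psi_s^2.$$

Let $\tau$ be the first $t$ with $\sigma_t\ge\psi_t/L^2$, or $\lfloor T/2\rfloor$ if that is earlier. Bounded steps give $\sigma_\tau\lesssim\psi_\tau$.

*Step 1. Regularity.* Suppose $\delta A_\tau\le1$. Then $\varphi(A_t)\asymp\psi_t$ for $t\le\tau$. By (4) and Freedman's inequality, with $\mathbb P_\delta$-probability at least $1-1/T$,

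$$|D_{j,t}|\lesssim\big(L\sigma_t+\sigma_t^2/\psi_t\big)(1+\Delta_jA_t)\lesssim\psi_t(1+\Delta_jA_t)/L\qquad(t<\tau). \tag{29}$$

This holds at first up to a supposed first irregular state, and so it shows that all states before $\tau$ are regular.

*Step 2. The noise reaches its threshold early.* Take $\delta=0$. By (3) and (10), $t\lesssim R(1+A_t)$ for $t\le\tau$.

If $A_\tau\ge1$, then $A_t$ reaches $1$ within $O(R)$ rounds, and Cauchy–Schwarz gives $\sigma_\tau\gtrsim R^{-1/2}$. If $A_\tau<1$, then $\psi_\tau\asymp1$. In both cases,

$$\psi_\tau\gtrsim R^{-1/2},\qquad A_\tau\lesssim R^{K/(2m)}.$$

By (26), $\tau\lesssim R^{1+K/(2m)}=o(T)$. Hence $\sigma_\tau\ge\psi_\tau/L^2$.

*Step 3. The wrong arm leads with constant probability.* Fix a small $\varepsilon>0$ and set $\delta=T^{-\varepsilon-1/K}R^{-1/2}$. By (26), $\delta A_\tau\lesssim T^{-\varepsilon}$, so Step 1 applies under $\mathbb P_\delta$. Write $X=\theta_2-\theta_1$.

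First suppose $\eta_{\tau-1}\ge L^{-1/2}$. By (29), $|X_{\tau-1}|\lesssim1/L$. Some reward value satisfies $|Y-b|\ge1/2$. Consider the outcome that draws this value from arm $2$ if $Y>b$, and from arm $1$ otherwise. It has probability at least $c$ and gives $X_\tau\gtrsim L^{-1/2}$.

Otherwise $\sigma_\tau\lesssim L^{-1/2}\psi_\tau$. By (5), on the event (29),

$$y_{1,\tau}-y_{2,\tau}=Q+O(\sigma_\tau^2/\psi_\tau)+O(T^{-\varepsilon}\psi_\tau)=Q+o(\sigma_\tau).$$

Here $-Q$ is the sum of the brackets in (5) for $j=2$, stopped at the first irregular state. Its increments are $O(\eta_s\psi_s)$. The reward variance of arm $1$ makes their conditional variances at least $c\eta_s^2\psi_s^2$, whatever the baseline. Thus $\mathbb EQ=0$, $\mathbb EQ^2\gtrsim\sigma_\tau^2$ and $\mathbb EQ^4\lesssim\sigma_\tau^4$.

Hölder's inequality gives $\mathbb EQ_+=\frac12\mathbb E|Q|\gtrsim\sigma_\tau$. The Paley–Zygmund inequality then gives $\mathbb P_\delta(Q\ge c\sigma_\tau)\ge c$. When this event and (29) both hold, $X_\tau\gtrsim L^{-2}$.

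*Step 4. Conclusion.* In both cases, with probability at least $c$, the state at time $\tau$ satisfies $X\ge L^{-3}$, $\max_iy_i\lesssim T$ and $e^{\theta_1}\asymp1/\psi_\tau\lesssim\sqrt R$. Hence $T\delta^Ke^{K\theta_1}\lesssim T^{-K\varepsilon}$, and (15) holds. Lemma B.2 gives

$$R\gtrsim T^{1-\varepsilon}\delta=T^{1-1/K-2\varepsilon}R^{-1/2}.$$

Since $3\alpha/2<1-1/K$, this is false for small $\varepsilon$ and large $T$. □
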